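# Asymptotically minimax estimation of a function with jumps from few linear measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded, piecewise Sobolev function of smoothness $m$, with separated jumps of size bounded below, is estimated in Gaussian white noise of level $\varepsilon$ under $\mathbf L_2$-loss. Pinsker's bound is known to be attainable in spite of the jumps. We determine when this remains true if only $M$ linear functionals of the data may be evaluated, in a fixed number $k$ of adaptive, possibly randomised, rounds. Let $N\asymp\varepsilon^{-2/(2m+1)}$ be the number of coefficients in Pinsker's estimator. The bound is attainable if and only if $M\ge(1-o(1))N$ and $M/N^{2m/(2^k-1)-1}\to\infty$. Thus $O(N)$ measurements suffice exactly when $k>\log_2(m+1)$. For $M/N\to\infty$ the minimax risk is asymptotic to Pinsker's bound plus a term of order $(\varepsilon^2/M)^{1-2^{-k}}$. The constant in this term is found for one round with any number of jumps, and for every $k$ with at most one jump.

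*Key words:* Adaptive measurements; Jump-point estimation; Lower bound; Optimal constant; Rényi entropy

## 1 Introduction

Pinsker (1980) found the exact asymptotic minimax risk over a Sobolev ball in white noise of level $\varepsilon$. His estimator uses only $N\asymp\varepsilon^{-2/(2m+1)}$ Fourier coefficients, which are specified in advance. Oudshoorn (1998) proved that the same risk, constant included, is attainable when the function has finitely many unknown jumps. Her estimator reads the data twice. It scans about $\varepsilon^{-2}\asymp N^{2m+1}$ local differences to find the jumps, and then evaluates about $N$ coefficients in a basis fitted to them.

In this paper we ask how far the scan can be shortened, and whether the second reading can be avoided. We allow arbitrary linear measurements, taken in $k$ rounds, and give a necessary and sufficient condition on their number. A single round needs $M/N^{2m-1}\to\infty$, however the measurements are designed and decoded. To attain Pinsker's constant with $O(N)$ measurements one needs exactly $\lfloor\log_2(m+1)\rfloor+1$ rounds, and then $N$ measurements are enough.

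It is known that adaptivity helps with jumps. For function values as data this was shown by Plaskota, Wasilkowski and Zhao (2008), and with bounded errors by Morkisz and Plaskota (2016). Lan, Banerjee and Michailidis (2009) locate a change-point in several stages, each with a new sample. Our measurement model, without adaptivity, is that of Ben-Haim, Michaeli and Eldar (2012). They use Cramér–Rao bounds for unbiased estimators of parametric signals to show that noise can make oversampling necessary. Rounds of general linear measurements have been studied for sparse vectors, at the level of orders of magnitude, by Indyk, Price and Woodruff (2011) and Price and Woodruff (2013). These works do not give the minimax rate in the present problem, and we know of no earlier determination of the rate, the threshold or the constants.

Several tools are borrowed. Viewing a measured parameter as a point on a curve of limited length is classical in modulation theory (Wozencraft and Jacobs (1965)). We straighten this curve by a monotone rearrangement as in Lehmann (1988), and by an entropy inequality of Aishwarya and Li (2024). Measurements are allocated by Hölder's inequality, as in quantisation theory (Panter and Dite (1951)). The upper bound uses the standard device of doubling frequencies to resolve a phase. Between the jumps it uses the estimator of Golubev and Nussbaum (1990) and Oudshoorn (1998).

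## 2 The model and main results

Let
$$dX(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1],\tag{2.1}$$
where $W$ is a standard Wiener process. Write $X(\psi)=\int\psi\,dX$ and $W(\psi)=\int\psi\,dW$.

Fix an integer $m\ge1$ and constants $Q>0$, $B>0$, $0<L<2B$ and $0<\kappa<1/2$, all known. The class $\Phi$ consists of the functions $f$ with the following properties.

**A1** $\sup|f|<B$.

**A2** There are $S\ge0$ and points $0=b_0<\dots<b_{S+1}=1$ with $b_{j+1}-b_j\ge\kappa$, such that the jumps $\Delta_j=f(b_j+)-f(b_j-)$, $1\le j\le S$, satisfy $|\Delta_j|\ge L$.

**A3** Between these points $f^{(m-1)}$ is absolutely continuous, and $\sum_j\int_{b_j}^{b_{j+1}}(f^{(m)})^2\le Q$.

This is Oudshoorn's class, written with weak derivatives; our lower bounds use only piecewise $C^\infty$ functions. The restrictions on $L$ and $\kappa$ ensure that a jump at an unknown place can occur. Let $\Phi^1$ be the subclass with $S\le1$. It equals $\Phi$ if $\kappa>1/3$.

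By the usual interpolation inequalities, the piecewise derivatives of order less than $m$ are bounded uniformly over $\Phi$, and so is $\int(f')^2$. Hence for every interval $I$
$$\int_I|f'|\le C|I|^{1/2}.\tag{2.2}$$

A *$(k,M)$-procedure* has $k$ rounds. In each round it selects finitely many $\psi\in\mathbf L_2[0,1]$ and receives the numbers $X(\psi)$. The selection may depend measurably on the results of earlier rounds and on an independent random seed. The total number of selected functions never exceeds $M$. The estimator $\hat f$ is any measurable function of the results and the seed. All rounds refer to the same path $X$. Put
$$r_\varepsilon(\Phi;k,M)=\inf\,\sup_{f\in\Phi}\mathbf E_f\|\hat f-f\|^2,$$
the infimum being over all $(k,M)$-procedures.

Pinsker's number of coefficients and Pinsker's bound are
$$N=\Big(\frac{Q(m+1)(2m+1)}{m\pi^{2m}\varepsilon^2}\Big)^{\frac1{2m+1}},\qquad P_\varepsilon=\frac m{m+1}\,\varepsilon^2N=\gamma(m,Q)\,\varepsilon^{\frac{4m}{2m+1}},\tag{2.3}$$
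where $\gamma(m,Q)$ is Pinsker's constant. Define
$$\rho_j=2^{-j},\qquad \sigma_j=(\varepsilon^2/M)^{1-\rho_j},$$
$$g_0=\pi^{-1/2},\qquad g_j=(2\pi)^{\rho_j/2}(1+\rho_j)^{(1+\rho_j)/2}\quad(j\ge1),$$
$$K_k=(1-\rho_k)^{1-\rho_k}\prod_{j=1}^k g_{j-1}\,\rho_j^{-\rho_j},\qquad C_k=K_k\big(4B^2(1-2\kappa)\big)^{\rho_k},\tag{2.4}$$
and $K_0=1$. For $0\le u<\kappa$ let $S(u)=\lfloor(1-u)/\kappa\rfloor-1$, the number of points of $u+\kappa\mathbb Z$ in $[\kappa,1-\kappa]$. Put
$$\Lambda(\kappa)=\int_0^\kappa S(u)^3\,du.$$
The largest possible number of jumps is $S_*=S(0)$.

**Theorem 2.1** *Let $k\ge1$ be fixed, let $\varepsilon\to0$ and $M/N\to\infty$. Then*

(i) $\quad r_\varepsilon(\Phi^1;k,M)=(1+o(1))\Big(P_\varepsilon+C_k\,(\varepsilon^2/M)^{1-2^{-k}}\Big);$

(ii) $\quad r_\varepsilon(\Phi;1,M)=(1+o(1))\Big(P_\varepsilon+2B\varepsilon\sqrt{\Lambda(\kappa)/(\pi M)}\Big);$

(iii) $\quad(1-o(1))(P_\varepsilon+C_k\sigma_k)\le r_\varepsilon(\Phi;k,M)\le(1+o(1))(P_\varepsilon+S_*^2C_k\sigma_k).$

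*The lower bounds hold for arbitrary $M=M(\varepsilon)\ge1$.*

**Theorem 2.2** *Let $k\ge1$ be fixed, $M=M(\varepsilon)\ge1$, and $\theta_k=2m/(2^k-1)-1$. Then $r_\varepsilon(\Phi;k,M)/P_\varepsilon\to1$ if and only if*
$$\liminf_{\varepsilon\to0}M/N\ge1\qquad\text{and}\qquad M/N^{\theta_k}\to\infty.\tag{2.5}$$
*In particular, Pinsker's constant is attainable with some $M=O(N)$ if and only if $2^k>m+1$.*

For example, let $m=4$. One round requires $M/N^7\to\infty$, two rounds require $M/N^{5/3}\to\infty$, and with three rounds $M=N$ suffices. The two-round scan mentioned in the introduction uses order $N^9$ measurements.

When several jumps are allowed and $k\ge2$, we do not determine the constant of the second term in (iii). Theorem 2.2 does not need it.

Sections 2.1 and 2.2 give the lower bounds, and Sections 2.3 and 2.4 the upper bounds. The lemmas and the remaining inequalities are proved in Section 3.

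Throughout, $\ell=\ln(1/\varepsilon)$ and $\chi_b(t)=\mathbf 1\{t>b\}$. The standard normal density and distribution function are $\varphi$ and $F$. A small $\eta>0$ is kept fixed as $\varepsilon\to0$ and is sent to zero afterwards. Constants $c,C>0$ do not depend on $\varepsilon$, $M$ or $f$.

### 2.1 The information in one round

By Gram–Schmidt orthogonalisation we may assume that all selected functions are orthonormal. Given the past, the errors in a new round are then independent $\mathcal N(0,\varepsilon^2)$ variables.

Suppose that $f$ is a known function plus $\pm\Delta\chi_b$, with $\Delta>0$ fixed, and put $a=\varepsilon/\Delta$. A round using $\psi_1,\dots,\psi_d$ amounts to observing
$$Y=\Gamma(b)+Z,\qquad \Gamma(b)=a^{-1}\Big(\int_b^1\psi_r\Big)_{r\le d},\qquad Z\sim\mathcal N(0,I_d).\tag{2.6}$$
The curve $\Gamma$ satisfies $\int_0^1|\Gamma'|^2=d/a^2$.

For $p\ge0$ and $j\ge1$ write
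$$[p]_j=\Big(\int p^{1/(1+\rho_j)}\Big)^{1+\rho_j}.$$
Take $n$ disjoint intervals $I$ of length $h$, and let $T_I$ be the length of $\Gamma$ over $I$. If $p\ge0$ is constant on each $I$ and zero elsewhere, then for $R>0$
$$\sum_I\Big(\int_Ip\Big)\Big(\frac h{T_I+2R}\Big)^{\rho_{j-1}}\ge[p]_j\Big(\frac a{\sqrt d+2Ra\sqrt{n/h}}\Big)^{2\rho_j}.\tag{2.7}$$
Indeed, put $x=a^2(T_I+2R)^2/h^2$ on $I$. The left side is $\int p\,(a^2/x)^{\rho_j}$, which by Hölder's inequality is at least $[p]_j(a^2/\int x)^{\rho_j}$. Cauchy–Schwarz gives $\sum T_I^2\le hd/a^2$, and so $(\int x)^{1/2}\le\sqrt d+2Ra\sqrt{n/h}$.

The next lemma says that, up to end effects, no curve is better than a straight line traversed at constant speed.

**Lemma 2.3** *Let $b$ be uniform on an interval $I$ of length $h$. Let $Y=\Gamma(b)+Z$, where $\Gamma:I\to\mathbb R^d$ is absolutely continuous with length $T$, and $Z$ is an independent standard normal vector. For every $R>0$ the following hold.*

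(i) *Every estimator $\hat\chi$ satisfies*
$$\mathbf E\int_I(\hat\chi-\chi_b)^2\ge(1-\delta(R))\,g_0\,\frac h{T+2R}.$$

(ii) *Let $p_Y^{(n)}$ be the largest function below the posterior density that is constant on each of $n$ equal subintervals of $I$. For $j\ge1$,*
$$\mathbf E\,[p_Y^{(n)}]_j\ge(1-\delta(R))\,g_j\Big(\frac h{T+2R}\Big)^{\rho_j}-Ch^{\rho_j}n^{-c}.$$

*Here $\delta(R)\to0$ as $R\to\infty$, and $\delta(\cdot)$, $c$, $C$ depend at most on $j$.*

### 2.2 The lower bounds

Call $[\kappa,1-\kappa]$ the cell of level $0$, and let $h_0=1-2\kappa$. For $i=1,\dots,k$, divide each cell of level $i-1$ into $n_i=\lfloor h_{i-1}/(\ell\sigma_i)\rfloor$ equal cells of length $h_i$. Since $\sigma_i/\sigma_{i-1}\le\varepsilon^{2\rho_k}$, we have $n_i\ge\varepsilon^{-c}$ and $h_i\sim\ell\sigma_i$. Let $\mathcal L$ be the integral of $(\hat\chi-\chi_b)^2$ over the cell of level $k$ containing $b$.

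In the following lemma each round may be any experiment (2.6), with an orthonormal system and new noise. This includes the procedures defined above.

**Lemma 2.4** *For $j=1,\dots,k$ there are $\delta_j=\delta_j(\varepsilon)\to0$ with the following property. Let $p\ge0$ be supported in one cell of level $k-j$ and be constant on the cells of level $k-j+1$. Every procedure with $j$ rounds and at most $M'\le M$ measurements satisfies*
$$\int p(b)\,\mathbf E_b\mathcal L\,db\ge(1-\delta_j)K_j\Big(\frac{a^2}{M'+\delta_jM}\Big)^{1-\rho_j}[p]_j-\delta_j\sigma_k\int p.\tag{2.8}$$

We combine this with Pinsker's prior. Let $f=f_0+f_1$ with independent summands. The first is
$$f_0(t)=\sum_{\eta N\le\nu<N}\xi_\nu\sqrt2\cos\pi\nu t,\qquad \xi_\nu\sim\mathcal N(0,v_\nu),\qquad v_\nu=(1-\eta)\varepsilon^2\big((N/\nu)^m-1\big),$$
with independent $\xi_\nu$. The second is a random step function with values $\pm(B-\eta)$ that satisfies A2. Its jumps have size $\Delta=2(B-\eta)\ge L$. Let $\mathcal C$ be a set determined by $f_1$, whose measure is uniformly $o(1)$.

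We may assume $|\hat f|\le B$. Then
$$\sup_{f\in\Phi}\mathbf E_f\|\hat f-f\|^2\ge(1-O(\eta)-o(1))P_\varepsilon+\mathbf E\int_{\mathcal C}(\hat f-f)^2,\tag{2.9}$$
where the last expectation includes the prior. If $f_1$ has one jump, $\Phi$ may be replaced by $\Phi^1$.

Let $f_1$ have one upward jump, uniform on $[\kappa,1-\kappa]$, and let $\mathcal C$ be its cell of level $k$. Condition on $f_0$ and apply (2.8) with $j=k$ to $\hat\chi=(\hat f-f_0)/\Delta+1/2$. The uniform density has $[p]_k=(1-2\kappa)^{\rho_k}$. So the last term of (2.9) is at least
$$(1-o(1))\,K_k\big(\Delta^2(1-2\kappa)\big)^{\rho_k}\sigma_k.$$
Letting $\eta\to0$ proves the lower bounds in (i) and (iii).

For $k=1$ and any $\kappa'\in(\kappa,1/2)$, another choice of $f_1$ and $\mathcal C$ gives
$$\mathbf E\int_{\mathcal C}(\hat f-f)^2\ge(1-o(1))\,\Delta\varepsilon\sqrt{\Lambda(\kappa')/(\pi M)}.\tag{2.10}$$
As $\Lambda$ is continuous, the lower bound in (ii) follows.

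Finally, for each $0<\delta<1/3$ there is $c_\delta>0$ such that, for small $\varepsilon$,
$$r_\varepsilon(\Phi;k,M)\ge(1+c_\delta)P_\varepsilon\qquad\text{if }M\le(1-3\delta)N.\tag{2.11}$$
By (2.3), $\sigma_k/P_\varepsilon\asymp(N^{\theta_k}/M)^{1-\rho_k}$. Thus (2.11) and the lower bound in (iii) show that (2.5) is necessary.

### 2.3 Locating the jumps

In this section and its proofs, $x\ll y$ means that $x/y=O(\varepsilon^c)$ for some $c>0$. Assume
$$M\gg1,\qquad\sigma_k\gg\varepsilon^2.\tag{2.12}$$
Put $w_i=\sigma_{i-1}/M=\sigma_i^2/\varepsilon^2$. Then $\varepsilon^2\ll\sigma_i\ll w_i\ll\sigma_{i-1}$ for $1\le i\le k$. Choose powers of two
$$u_0\asymp M^{-1/2},\qquad u_i\asymp\ell^7w_i,\qquad d_i\asymp\ell^5\sigma_i,\qquad\tau_i\asymp\ell^{11}\sigma_i\qquad(1\le i\le k).$$

The seed $U$ is uniform on $[0,1]$. A *$u$-interval* is an interval $U+u[l,l+1)\subset[0,1]$ with $l\in\mathbb Z$. Let $\Omega$ be the event that
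$$\Big|\int_Ie^{\mathrm i\omega t}\,dW(t)\Big|\le\ell\,|I|^{1/2}$$
for all $u_i$-intervals $I$, $0\le i\le k$, for $\omega=0$ and all powers of two $\omega\in[1,\varepsilon^{-2}]$. A union bound shows that $\mathbf P(\Omega^c)$ is smaller than any power of $\varepsilon$.

We run two searches side by side. The coarse search is cheap and reliable, but loses logarithmic factors.

**Lemma 2.5** *Assume (2.12). There is a scheme with $k$ rounds which on $\Omega$ uses $o(M)$ measurements and does the following, uniformly over $\Phi$.*

(i) *From the values $X(\mathbf 1_I)$ on the $u_0$-intervals, taken in round 1, it finds $S$. From the same values it finds, for each jump of size $\Delta$, an estimate with $|\hat\Delta-\Delta|\ll1$.*

(ii) *After round $i$ it gives, for each jump-point $b$, an estimate with $|\tilde b_i-b|\le d_i$.*

The fine search attains the constant. Let $M_i=2^{i-1}M/(2^k-1)$. Fix a positive continuous probability density $q$ on $[0,1]$, and let $q_j$ be the $\mathcal N(0,1+\rho_j)$ density.

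In round 1 use the intensity $\mu_1=M_1q$ on the window $[\kappa/2,1-\kappa/2]$. In round $i\ge2$ each jump has a current estimate $\hat b_{i-1}$ and a scale $s_{i-1}$. For that jump use
$$\mu_i(t)=\frac{M_i}{S\,s_{i-1}}\;q_{k-i+1}\Big(\frac{t-\hat b_{i-1}}{s_{i-1}}\Big)\qquad\text{on the window }|t-\hat b_{i-1}|\le\ell^{1/4}s_{i-1}.$$

Cover the window by consecutive *blocks*, starting at the last point of $U+2\tau_i\mathbb Z$ to its left. The length of a block starting at $x$ is the least multiple of $2\tau_i$ that is at least $1/\mu_i(x)$. Introduce the square wave and its primitive
$$\psi_i(t)=(-1)^{\lfloor(t-U)/\tau_i\rfloor},\qquad\Psi_i(t)=\operatorname{dist}(t,U+2\tau_i\mathbb Z).$$
On each block $\beta$ make the single measurement $X(\psi_i\mathbf 1_\beta)$.

If $\tilde b_i$ lies in no block, abandon the fine search for this jump. Otherwise let $\beta_i$ be its block and put
$$\hat b_i=\tilde b_i-\psi_i(\tilde b_i)\Big(\Psi_i(\tilde b_i)+\frac{X(\psi_i\mathbf 1_{\beta_i})}{\hat\Delta}\Big),\qquad s_i=\frac{\varepsilon|\beta_i|^{1/2}}{|\hat\Delta|}.\tag{2.13}$$
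Note that $\tilde b_i$ is used to decode round $i$, but not to design it.

Finally set $\hat\chi(t)=F((t-\hat b_k)/s_k)$ for $|t-\tilde b_k|\le d_k$, and $\hat\chi=\chi_{\tilde b_k}$ elsewhere. If the fine search was abandoned, take $\hat\chi=\chi_{\tilde b_k}$ everywhere.

**Lemma 2.6** *Assume (2.12). On $\Omega$ the two searches use at most $(1+o(1))M$ measurements. Uniformly over $\Phi$, for a jump of size $\Delta$ at $b$,*
$$\Delta^2\,\mathbf E_f\,\mathbf 1_\Omega\|\hat\chi-\chi_b\|^2\le(1+o(1))\,K_k\Big(\frac{\Delta^2}{q(b)}\Big)^{\rho_k}S^{1-2\rho_k}\,\sigma_k.$$

### 2.4 The estimator and the upper bounds

Divide $[0,1]$ into $n$ equal bins, where $n/N\to\infty$ and $n\le\ell N$. Let $\Pi$ be the orthogonal projection on the functions that are polynomials of degree less than $m$ in each bin. For the $j$th jump, let $G_j$ be the union of the bin containing its estimate $\tilde b_1$ and the two neighbouring bins. On $\Omega$ the complement of $\bigcup G_j$ consists of $S+1$ intervals $I$ without jumps.

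On such an interval let $e_{\nu,I}$ be the orthonormal eigenbasis of $(-d^2/dt^2)^m$, with the derivatives of orders $m,\dots,2m-1$ vanishing at the ends. We use two facts from Oudshoorn (1998, Theorem 2.2 and (2.7)). The eigenvalues are $\lambda_{\nu,I}=|I|^{-2m}\lambda_\nu$ with $\lambda_\nu\sim(\pi\nu)^{2m}$, and
$$\sum_\nu\lambda_{\nu,I}\langle f,e_{\nu,I}\rangle^2\le\int_I(f^{(m)})^2.$$

Let $N'=(1-\eta)N$ and $h_{\nu,I}=\big(1-\lambda_{\nu,I}^{1/2}(\pi N')^{-m}\big)_+$. Let $p_j^-$ and $p_j^+$ be the polynomials of degree less than $m$ obtained by projecting $dX$ on the bins just left and just right of $G_j$. Define
$$\hat f=\sum_\nu h_{\nu,I}\,X(\Pi e_{\nu,I})\,e_{\nu,I}\ \text{ on }I,\qquad \hat f=(1-\hat\chi_j)\,p_j^-+\hat\chi_j\,p_j^+\ \text{ on }G_j,\tag{2.14}$$
and truncate at $\pm B$. Outside $\Omega$ a step may be undefined or may threaten to exceed the budget. In that case stop and return $0$.

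Uniformly over $\Phi$,
$$\mathbf E_f\|\hat f-f\|^2\le(1+O(\eta)+o(1))P_\varepsilon+(1+o(1))\sum_{j=1}^S\Delta_j^2\,\mathbf E_f\mathbf 1_\Omega\|\hat\chi_j-\chi_{b_j}\|^2.\tag{2.15}$$

The data for (2.14) can be collected in either of two ways.

(a) In round 1, measure a basis of the range of $\Pi$. This costs $mn$ measurements.

(b) If $k\ge2$, measure in round 2 only the functionals occurring in (2.14). This costs $(1+o(1))N'$ measurements.

Fix $\theta$ with
$$\max(0,\theta_k)<\theta<\frac{2m+1}{2^k-1},$$
and with $\theta<1$ if $\theta_k<1$. The budget $N^\theta$ satisfies (2.12), and the corresponding $\sigma_k$ is $o(P_\varepsilon)$.

Suppose $M/N\to\infty$. Run the searches with budget $\min((1-\eta)M,N^\theta)$, which satisfies (2.12), and use (a) with $n=o(M)$. For small $\varepsilon$ this is a $(k,M)$-procedure. Choose $q\ge(1-\eta)/(1-2\kappa)$ on $[\kappa,1-\kappa]$. Since $|\Delta_j|\le2B$, Lemma 2.6 and (2.15) give the upper bounds in (i) and (iii).

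For (ii) choose instead
$$q(t)\ge(1-\eta)\,S(t\bmod\kappa)^2/\Lambda(\kappa)\qquad\text{on }[\kappa,1-\kappa].$$
This is possible because the right side has integral $1-\eta$. If $f$ has $S$ jumps, the points $b_j+l\kappa$ with $1-j\le l\le S-j$ all lie in $[\kappa,1-\kappa]$. Hence $S(b_j\bmod\kappa)\ge S$, and
$$\sum_jq(b_j)^{-1/2}\le\big(\Lambda(\kappa)/(1-\eta)\big)^{1/2}.$$
As $K_1=\pi^{-1/2}$, this completes the proof of Theorem 2.1.

It remains to show that (2.5) is sufficient. If $\theta_k\ge1$, it implies $M/N\to\infty$, and (iii) applies. If $\theta_k<1$, that is $2^k>m+1$, then $k\ge2$. Run the searches with budget $N^\theta=o(N)$ and use (b). The total is $(1-\eta+o(1))N\le M$, and the risk is at most $(1+O(\eta)+o(1))P_\varepsilon$. This completes the proof of Theorem 2.2.

## 3 Proofs

**Proof of Lemma 2.3(i)**

By scaling let $I=[0,1]$. Let $s(b)=\int_0^b|\Gamma'|\in[0,T]$. We first compare $Y$ with the real observation $y\sim\mathcal N(s(b),1)$.

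Fix $t$, and assume without loss that $0\le\hat\chi(t)\le1$. For $0<u<1$ let $z_u=F^{-1}(\mathbf P_{b=t}\{\hat\chi(t)>u\})$. Since $|\Gamma(b)-\Gamma(t)|\le|s(b)-s(t)|$, the Neyman–Pearson lemma gives
$$\mathbf P_b\{\hat\chi(t)>u\}\ge F\big(z_u-s(b)+s(t)\big)=\mathbf P_b\{y-s(t)<z_u\}\qquad\text{for }b>t,$$
and the reverse inequality for $b<t$.

As $z_u$ is nonincreasing, the set $\{u:y-s(t)<z_u\}$ is an initial segment of $(0,1)$. Take its length as an estimator of $\chi_b(t)$ based on $y$. The identities
$$x^2=\int_0^12u\,\mathbf 1\{x>u\}\,du,\qquad(1-x)^2=\int_0^12(1-u)\,\mathbf 1\{x\le u\}\,du$$
show that its risk is at most that of $\hat\chi(t)$ for every $b\ne t$. So it suffices to bound the Bayes risk for the observation $y$.

Let $w(y)=\int_0^1\varphi(y-s(b))\,db$, let $F_y$ be the posterior distribution function, and put $V=1/\varphi$. The substitution $u=F_y(t)$ turns the Bayes risk into
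$$\int w(y)\int_0^1F_y(1-F_y)\,dt\,dy=\int w(y)^2J(y)\,dy,\qquad J(y)=\int_0^1u(1-u)V(x_y(u))\,du,\tag{3.1}$$
where $x_y(u)=|y-s(F_y^{-1}(u))|$.

Fix $y$, and let $z(x)$ be the measure of $\{u:x_y(u)>x\}$. The integral of $u(1-u)$ over a set of measure $z$ is at least
$$H(z)=2\int_0^{z/2}u(1-u)\,du=\frac{z^2}4-\frac{z^3}{12}.$$
Therefore
$$J(y)\ge\frac{V(0)}6+\int_0^\infty V'(x)H(z(x))\,dx.$$
If $x_y(u)$ is replaced by $|F^{-1}(u)|$, then $z$ becomes $z_0=2(1-F)$ and equality holds. Both sides then equal $\int_{\mathbb R}G=g_0$, where $G=F(1-F)$.

We have $H'(z_0)=G$. Since $z\le1$,
$$H(z)-H(z_0)-G\,(z-z_0)=(z-z_0)^2\Big(\frac{1-z_0}4-\frac{z-z_0}{12}\Big)\ge\frac{1-z_0}6(z-z_0)^2.$$
With $D=\int_0^\infty V'G\,(z-z_0)$ this gives
$$J(y)\ge g_0+D+\frac16\int_0^\infty V'(1-z_0)(z-z_0)^2.\tag{3.2}$$

Next we use the classical identity
$$G(x)=\frac1\pi\int_0^1\frac{e^{-x^2(1+v^2)/2}}{1+v^2}\,dv.$$
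Both sides vanish at infinity and have derivative $-\varphi(2F-1)$. The identity shows that $xG\le-G'$ for $x\ge0$. As $V'=x/\varphi$, this means
$$V'G\le2F-1=1-z_0.\tag{3.3}$$
By Cauchy–Schwarz and (3.3),
$$D^2\le\int_0^\infty G\cdot\int_0^\infty(V')^2G\,(z-z_0)^2\le\frac{g_0}2\int_0^\infty V'(1-z_0)(z-z_0)^2.$$
Hence (3.2) yields
$$J(y)\ge g_0+D+\frac{D^2}{3g_0}\ge g_0\Big(1+\frac D{2g_0}\Big)^2.\tag{3.4}$$

Put $A(x)=\int_0^{|x|}V'G$ and $\bar A=\int A\varphi=\int_0^\infty V'Gz_0$. By (3.3), $\bar A\le2\int_0^\infty G=g_0$. So
$$\zeta=\varphi\cdot\Big(1+\frac{A-\bar A}{2g_0}\Big)$$
is a probability density. The number $D+\bar A$ is the posterior mean of $A(y-s(b))$, so that
$$w(y)\Big(1+\frac D{2g_0}\Big)=\int_0^1\zeta(y-s(b))\,db.$$
By (3.1), (3.4) and Cauchy–Schwarz on $[-R,T+R]$, the Bayes risk is at least
$$g_0\int\Big(\int_0^1\zeta(y-s(b))\,db\Big)^2dy\ge\frac{g_0}{T+2R}\Big(\int_{-R}^R\zeta\Big)^2.\qquad\square$$

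**Proof of Lemma 2.3(ii)**

Again let $I=[0,1]$. Put $\rho=\rho_j$ and $\alpha=1/(1+\rho)$. Let $p_Y$ be the posterior density and $\varphi_d$ the standard normal density in $\mathbb R^d$, where we may take $d\ge1$. By homogeneity,
$$\mathbf E[p_Y]_j=\int_{\mathbb R^d}\Big(\int_0^1\varphi_d(y-\Gamma(b))^\alpha\,db\Big)^{1+\rho}dy.$$

We use Theorem 1.5 of Aishwarya and Li (2024), in the following form. Let $\xi$ be a random vector, $Z'$ an independent centred isotropic Gaussian vector, and $\Theta:\mathbb R^d\to\mathbb R^d$ a 1-Lipschitz map. Then the integral of the $(1+\rho)$th power of the density of $\Theta(\xi)+Z'$ is at least the corresponding integral for $\xi+Z'$.

Take $\xi=(s(b),0,\dots,0)$. Let $\Theta(x)$ be the point of the curve at arc length $x_1$, with $x_1$ truncated to $[0,T]$. The function $\varphi_d^\alpha$ is a multiple of an isotropic Gaussian density. Integrating out the last $d-1$ coordinates and then applying Hölder's inequality on $[-R,T+R]$, we obtain
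$$\mathbf E[p_Y]_j\ge\int_{\mathbb R}\Big(\int_0^1\varphi(y-s(b))^\alpha db\Big)^{1+\rho}dy\ge\frac{\big(\int_{-R}^R\varphi^\alpha\big)^{1+\rho}}{(T+2R)^\rho}.$$
The numerator increases to $[\varphi]_j=g_j$.

It remains to pass to $p_Y^{(n)}$. Let $\omega_l$ be the oscillation of $\ln p_Y$ on the $l$th subinterval. Since $(\ln p_Y)'(t)=\langle Z+\Gamma(b)-\Gamma(t),\Gamma'(t)\rangle$, we have $\mathbf E\sum_l\omega_l\le T(1+T)$. On the $l$th subinterval,
$$p_Y^\alpha-(p_Y^{(n)})^\alpha\le p_Y^\alpha\min(1,\omega_l).$$
By Hölder's inequality this difference has integral at most $(n^{-1}\sum_l\omega_l)^{1-\alpha}$ over $[0,1]$. Moreover $\int p_Y^\alpha\le1$, and $x^{1+\rho}$ is 2-Lipschitz on $[0,1]$. Jensen's inequality therefore gives
$$\mathbf E[p_Y]_j-\mathbf E[p_Y^{(n)}]_j\le2\big(T(1+T)/n\big)^{1-\alpha}.$$
This proves the assertion if $T\le n^{1/4}$. If $T>n^{1/4}$, the asserted lower bound is negative once $C\ge g_j$ and $c\le\rho/4$. $\square$

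**Proof of Lemma 2.4**

We use induction on $j$. Enlarging $\delta_j$ weakens (2.8), so we always take $\delta_j\ge1/\ell$. Put $i=k-j+1$ and $R=\ell^{1/4}$. Condition on the seed, and let the first of the $j$ rounds use $d\le M'$ functions.

Set $A=1$ if $j=1$, and otherwise
$$A=K_{j-1}\Big(\frac{a^2}{M'-d+\delta_{j-1}M}\Big)^{1-\rho_{j-1}}.$$
We claim that, uniformly over procedures and over cells $I$ of level $i$,
$$\frac1{h_i}\int_I\mathbf E_b\mathcal L\,db\ge(1-o(1))\,A\,g_{j-1}\Big(\frac{h_i}{T_I+2R}\Big)^{\rho_{j-1}}-o(\sigma_k).\tag{3.5}$$

For $j=1$ this is Lemma 2.3(i). For $j>1$ let $b$ be uniform on $I$, and condition on the result $Y$ of the first round. What remains is a procedure with $j-1$ rounds and at most $M'-d$ measurements. The posterior density dominates $p_Y^{(n_{i+1})}$, which has integral at most one and satisfies the conditions of the induction hypothesis. Apply that hypothesis, average over $Y$, and use Lemma 2.3(ii) with index $j-1$.

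This gives (3.5), with additive error at most $\delta_{j-1}\sigma_k+CAh_i^{\rho_{j-1}}n_{i+1}^{-c}$. Because $\rho_i\rho_{j-1}=\rho_k$,
$$Ah_i^{\rho_{j-1}}\le C\ell^2(\varepsilon^2/M)^{1-\rho_{j-1}}\sigma_i^{\rho_{j-1}}=C\ell^2\sigma_k.$$
Since $n_{i+1}\ge\varepsilon^{-c}$, the error is $o(\sigma_k)$, as claimed.

Multiply (3.5) by $\int_Ip$, sum over the $n_i$ cells, and apply (2.7). From $\sigma_i^2=\varepsilon^2\sigma_{i-1}/M$ we get
$$\frac{n_i}{h_i}=\frac{h_{i-1}}{h_i^2}\le\frac{CM}{\ell\varepsilon^2},$$
so $2Ra\sqrt{n_i/h_i}=o(\sqrt M)$. Consequently
$$\int p\,\mathbf E_b\mathcal L\,db\ge(1-o(1))\,A\,g_{j-1}\Big(\frac{a^2}{d+o(M)}\Big)^{\rho_j}[p]_j-o(\sigma_k)\int p.$$

For $j=1$ this implies (2.8), as $K_1=g_0$. For $j>1$ use the weighted arithmetic-geometric mean inequality
$$x^{1-2\rho}y^\rho\le\frac{(1-2\rho)^{1-2\rho}\rho^\rho}{(1-\rho)^{1-\rho}}\,(x+y)^{1-\rho}$$
with $\rho=\rho_j$, $x=M'-d+\delta_{j-1}M$ and $y=d+o(M)$. By (2.4) the fraction equals $K_{j-1}g_{j-1}/K_j$, and (2.8) follows. $\square$

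**Proof of (2.9)**

The variable $\|f_0^{(m)}\|^2=\sum(\pi\nu)^{2m}\xi_\nu^2$ is a weighted sum of independent chi-square variables with weights $O(1/N)$. By (2.3) its mean is at most $(1-\eta+o(1))Q$. Bernstein's inequality shows that it exceeds $Q$ with probability at most $e^{-cN}$.

When it does not exceed $Q$, Cauchy–Schwarz gives $\sup|f_0|\le CN^{1/2-m}<\eta$, so $f$ belongs to the class. Since $|\hat f|\le B$ and $\mathbf E\|f_0\|^4$ is bounded, the Bayes risk of $\hat f$ exceeds its maximal risk by at most $o(P_\varepsilon)$.

Given $f_1$ and the whole path $X$, the posterior variance of $f(t)$ is
$$v(t)=\sum_\nu\frac{\varepsilon^2v_\nu}{\varepsilon^2+v_\nu}\,2\cos^2\pi\nu t\le2N\varepsilon^2.$$
The expected loss outside $\mathcal C$ is therefore at least $\int_0^1v-o(P_\varepsilon)$. Finally,
$$\int_0^1v\ge(1-\eta)\varepsilon^2\sum_{\eta N\le\nu<N}\big(1-(\nu/N)^m\big)=(1-O(\eta)-o(1))P_\varepsilon.\qquad\square$$

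**Proof of (2.10)**

Let $S'(u)$ be the function $S(u)$ formed with $\kappa'$. Choose $h\sim\ell\sigma_1$ with $\kappa'/h$ an integer. Draw $u\in\{0,h,\dots,\kappa'-h\}$ with probability $\mathbf P(u)$ proportional to $S'(u)^3$. Given $u$, draw $b_j$ independently and uniformly from
$$I_{u,j}=[u+j\kappa',\,u+j\kappa'+h),\qquad j=1,\dots,S'(u).$$
These points are admissible once $h\le\kappa'-\kappa$. Let $f_1$ change sign at them, and let $\mathcal C=\bigcup_jI_{u,j}$.

Condition on the seed, which fixes the curve $\Gamma$. Given also $u$, $f_0$ and the other jumps, Lemma 2.3(i) bounds the expected loss on $I_{u,j}$ from below by
$$(1-o(1))\,\Delta^2g_0\,\frac{h}{T_{I_{u,j}}+2R},\qquad R=\ell^{1/4}.$$

The intervals $I_{u,j}$ are disjoint, there are at most $1/h$ of them, and $Ra/h=o(\sqrt M)$. Apply (2.7) with index $1$ and $p=\mathbf P(u)/h$ on $I_{u,j}$. Here
$$[p]_1=\Big(h\sum_uS'(u)^3\Big)^{1/2}\to\Lambda(\kappa')^{1/2}.$$
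The total expected loss is thus at least $(1-o(1))\Delta^2g_0\,a\sqrt{\Lambda(\kappa')/M}$, which is (2.10). $\square$

**Proof of (2.11)**

Use the prior $f=f_0$ with $\eta<\delta$, and let $\Sigma=\operatorname{diag}(v_\nu)$. The selection rule does not affect the likelihood. So the posterior of $(\xi_\nu)$ is Gaussian with covariance $\Sigma'=(\Sigma^{-1}+\varepsilon^{-2}A)^{-1}$. Here $A$ is the projection on the selected functions, compressed to the span of the cosines in $f_0$. Thus $0\le A\le\mathrm{Id}$ and $\operatorname{rank}A\le M$.

It follows that $\Sigma-\Sigma'$ has rank at most $M$ and lies between $0$ and $\operatorname{diag}(v_\nu^2/(\varepsilon^2+v_\nu))$. Its trace is therefore at most the sum of the $M$ largest entries of this diagonal matrix. These are the first $M$ entries, and their indices are at most $(1-\delta)N$. Hence
$$\operatorname{tr}\Sigma'\ge\sum_\nu\frac{\varepsilon^2v_\nu}{\varepsilon^2+v_\nu}+\sum_{\nu>(1-\delta)N}\frac{v_\nu^2}{\varepsilon^2+v_\nu}\ge(1-O(\eta)-o(1)+2c_\delta)P_\varepsilon,$$
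with $c_\delta>0$ independent of $\eta$. Take $\eta$ small, and pass from the Bayes risk to the maximal risk as in the proof of (2.9). $\square$

**Proof of Lemma 2.5**

We work on $\Omega$, and ignore the null event that a jump falls on a grid point.

(i) Let $A_l=X(\mathbf 1_I)/u_0$ for the $l$th $u_0$-interval $I$. These are $O(\sqrt M)$ measurements. Their noise is at most $\varepsilon\ell u_0^{-1/2}\ll1$. By (2.2), the variation of $f$ over a few such intervals, apart from jumps, is $\ll1$ as well.

Mark $l$ if $|A_{l+1}-A_{l-1}|>L/2$. An interval containing a jump is marked, and every marked interval contains a jump or is adjacent to one that does. So the marks form $S$ well separated groups. If $l$ is the first mark of a group, then $A_{l-2}$ and $A_{l+2}$ estimate $f(b-)$ and $f(b+)$ with errors $\ll1$. Their difference is $\hat\Delta$.

(ii) In round 1 consider all $u_1$-intervals. In round $i\ge2$ consider the $u_i$-intervals within distance $2d_{i-1}$ of $\tilde b_{i-1}$. On each, measure the real and imaginary parts of $\int e^{\mathrm i\omega t}dX$ for $\omega=0$ and for the powers of two from $1/(2u_i)$ to $1/d_i$. There are $O(M/\ell^2)$ intervals and $O(\ell)$ frequencies, so the cost is $o(M)$.

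To decode round 1, use only the intervals inside the five $u_0$-intervals $l-2,\dots,l+2$. Then in every round the average over a $u_i$-interval left of $b$ is $f(b-)+o(1)$, and over one right of $b$ it is $f(b+)+o(1)$. Take the first interval whose average is nearer to $A_{l+2}$ than to $A_{l-2}$. Together with its left neighbour it forms an interval $[x,y]\ni b$ of length $2u_i$.

Integration by parts gives
$$\Delta e^{\mathrm i\omega b}=f(y)e^{\mathrm i\omega y}-f(x)e^{\mathrm i\omega x}-\mathrm i\omega\int_x^yfe^{\mathrm i\omega t}\,dt-\int_x^yf'e^{\mathrm i\omega t}\,dt.$$
We know $\Delta$, $f(x)$ and $f(y)$ up to $o(1)$, and the last integral is $o(1)$ by (2.2). The remaining term is observed with error at most $2\varepsilon\ell\sqrt{u_i}/d_i=O(\ell^{-1/2})$. So $e^{\mathrm i\omega b}$ is estimated to within $1/4$ at each nonzero frequency used.

Let $\tilde b_i$ be the least $t\in[x,y]$ for which every $e^{\mathrm i\omega t}$ is within $1/4$ of its estimate. Then $|e^{\mathrm i\omega(\tilde b_i-b)}-1|\le1/2$ at all these frequencies. At the lowest one, $\omega|\tilde b_i-b|\le1$. This inequality passes from $\omega$ to $2\omega$, because $|e^{\mathrm iz}-1|>1/2$ for $1\le|z|\le2$. At $\omega=1/d_i$ it is the assertion. $\square$

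**Proof of Lemma 2.6**

*The number of blocks.* For $|z|\le2\ell^{1/4}$ the densities $q_j(z)$ lie between $\varepsilon^{o(1)}$ and $1$. Induction on $i$, using (2.13) and $\sigma_i=\varepsilon\sqrt{w_i}$, gives
$$cw_i\le1/\mu_i\le\varepsilon^{-o(1)}w_i,\qquad c\sigma_i\le s_i\le\varepsilon^{-o(1)}\sigma_i$$
as long as the search continues. Thus $\tau_i\ll1/\mu_i\ll s_{i-1}$, where $s_0=1$. It follows that $\mu_i$ varies by a factor $1+o(1)$ over a block, and that $|\beta|=(1+o(1))/\mu_i(t)$ for $t\in\beta$. So round $i$ uses at most $(1+o(1))M_i$ blocks for all jumps together.

*An ideal search.* Consider the fine search with every $\tilde b_i$ replaced by $b$. The function $t-\psi_i(t)\Psi_i(t)$ is constant between consecutive points of $U+\tau_i\mathbb Z$. Hence on $\Omega$ the actual and the ideal search coincide, unless
$$\operatorname{dist}(b,U+\tau_i\mathbb Z)\le d_i\qquad\text{for some }i.$$
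This exception has probability at most $\sum_i2d_i/\tau_i=O(\ell^{-6})$.

We analyse the ideal search conditionally on $U$ and the averages $A_l$, assuming that their noise obeys the bound in $\Omega$. Since $\Psi_i$ vanishes at the ends of the blocks,
$$X(\psi_i\mathbf 1_{\beta_i})=-\Delta\Psi_i(b)-\int_{\beta_i}\Psi_if'+\varepsilon W(\psi_i\mathbf 1_{\beta_i}).$$
Put $Z_i=-\operatorname{sign}(\Delta)\,\psi_i(b)\,|\beta_i|^{-1/2}W(\psi_i\mathbf 1_{\beta_i})$. By (2.2) and (2.13),
$$|\hat b_i-b-s_iZ_i|\le C\tau_i\big(|\hat\Delta-\Delta|+|\beta_i|^{1/2}\big)\ll s_i.\tag{3.6}$$

The function $\psi_i\mathbf 1_{\beta_i}$ is a sum of Haar functions with supports of length $2\tau_i$, from the dyadic system shifted by $U$. Haar coefficients of $W$ at different lengths are independent. They are also independent of the $A_l$, because $2\tau_1\le u_0$. The block $\beta_i$ is determined by $U$, the $A_l$ and the coefficients at the larger lengths $2\tau_1,\dots,2\tau_{i-1}$. Hence $Z_1,\dots,Z_k$ are independent standard normal variables. If the search is abandoned, we complete the sequence with new independent ones.

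*The risk.* Except with probability $O(\ell^{-6})$, all $|Z_i|\le\ell^{1/4}-1$. Then by (3.6) the search is never abandoned. With $a=\varepsilon/|\Delta|$ we have
$$s_1^2=(1+o(1))\frac{a^2}{M_1q(b)},\qquad s_i^2=(1+o(1))\frac{a^2S\,s_{i-1}}{M_i\,q_{k-i+1}(Z_{i-1})}\quad(i\ge2).$$
Consequently
$$s_k=(1+o(1))\,q(b)^{-\rho_k}S^{1-2\rho_k}\prod_{j=1}^k\Big(\frac{a^2}{M_{k-j+1}}\Big)^{\rho_j}\prod_{j=1}^{k-1}q_j(Z_{k-j})^{-\rho_j}.\tag{3.7}$$

The function $\Xi(z)=\int(F(x-z)-\mathbf 1\{x>0\})^2dx$ is 1-Lipschitz. So on $\Omega$, outside the two exceptional events, (3.6) gives
$$\|\hat\chi-\chi_b\|^2\le s_k\big(\Xi(Z_k)+o(1)\big).$$
Insert (3.7) and take expectations, using independence and
$$\mathbf E\,\Xi(Z_k)=\int F(1-F)=g_0,\qquad\mathbf E\,q_j(Z_{k-j})^{-\rho_j}=g_j,\qquad M_{k-j+1}=\frac{\rho_jM}{1-\rho_k}.$$
After multiplication by $\Delta^2$, the result is the bound of the lemma.

On $\Omega$ we always have $\|\hat\chi-\chi_b\|^2\le2d_k$. The exceptional events therefore contribute $O(\ell^{-6}d_k)=o(\sigma_k)$. $\square$

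**Proof of (2.15)**

Intersect $\Omega$ with the event that the $mn$ coefficients of $W$ in the orthonormal Legendre bases of the bins are at most $\ell$ in absolute value. By truncation, the complement contributes $o(P_\varepsilon)$ to the risk. Truncation cannot increase the loss, so we ignore it below.

Since $d_1\le C\ell^5\varepsilon=o(1/n)$, each $G_j$ has at most two possible positions for given $f$, and both contain $b_j$ in their interior. Fix one of these at most $2^{S_*}$ configurations. Let $\mathcal H$ be the operator with eigenfunctions $e_{\nu,I}$ and eigenvalues $h_{\nu,I}$. Outside $\bigcup G_j$ the error is
$$(\mathcal Hf-f)+\mathcal H(\Pi f-f)+\varepsilon\mathcal H\Pi\,dW.$$
The first term has norm at most $\sqrt Q(\pi N')^{-m}$. The second has norm at most $Cn^{-m}=o(\sqrt{P_\varepsilon})$. The third is centred, with expected squared norm at most $\varepsilon^2\sum h_{\nu,I}^2$. By the eigenvalue asymptotics and (2.3), the mean squared error is at most
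$$(1+o(1))\Big(Q(\pi N')^{-2m}+\varepsilon^2N'\int_0^1(1-x^m)^2dx\Big)=(1+O(\eta)+o(1))P_\varepsilon.$$

The norm of the error is an $\varepsilon$-Lipschitz function of a standard Gaussian vector, so its variance is at most $\varepsilon^2=o(P_\varepsilon)$. The same bound therefore holds for the expected maximum of the squared error over the configurations, and hence for the configuration chosen by the data.

Now consider $G_j$. Let $T^-$ and $T^+$ be the one-sided Taylor polynomials of $f$ at $b_j$, of degree $m-1$. Within distance $4/n$ of $b_j$, on the corresponding side, $f-T^\pm$ has $\mathbf L_2$-norm at most $Cn^{-m}$. So $p_j^\pm-T^\pm$ has norm at most $C(n^{-m}+\varepsilon\ell)$ on the bin that defines $p_j^\pm$.

By equivalence of norms for polynomials, the same bound holds on $G_j$ with a larger constant. The supremum norm there is at most $C\sqrt n\,(n^{-m}+\varepsilon\ell)=o(1)$. In particular $p_j^+-p_j^-=\Delta_j+o(1)$ on $G_j$. From
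$$\hat f-f=(\hat\chi_j-\chi_{b_j})(p_j^+-p_j^-)+(1-\chi_{b_j})(p_j^--f)+\chi_{b_j}(p_j^+-f)$$
we obtain
$$\|\hat f-f\|_{\mathbf L_2(G_j)}\le(|\Delta_j|+o(1))\,\|\hat\chi_j-\chi_{b_j}\|+o(\sqrt{P_\varepsilon}).$$
Squaring, taking expectations and summing over $j$ gives (2.15). $\square$
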